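# Best Rank-$(R_1,R_2,R_3)$ Approximation in Gaussian Noise: Exact Limits for Balanced Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting norm of the best low multilinear rank approximation of a Gaussian tensor of order at least three. The dimensions grow proportionally, and the ranks are fixed and admit a balanced core, i.e., one whose singular values are equal within each mode. (Equal ranks always do.) For a signal with such a core in the same noise, we find the exact recovery threshold. On either side of it we find the limit of every principal angle, and we show that no estimator does better on uniformly random signal subspaces.

## 1 Introduction

When many sensors record a few sources, Independent Component Analysis (ICA) usually starts by locating the subspace that the sources occupy. De Lathauwer, Hoegaerts and Vandewalle [7] do this without prewhitening, through the best rank-$(R_1,R_2,R_3)$ approximation of a tensor. Their aim is a higher-order counterpart of Principal Component Analysis (PCA). For PCA we know exactly how much energy is extracted from pure noise, how strong a signal must be in order to be seen, and what angle the estimated subspace makes with the true one. This paper answers the same three questions for the best tensor approximation.

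We assume independent Gaussian noise, fixed ranks and proportionally growing dimensions. Call a core *balanced* if each of its matrix unfoldings has equal singular values. For third-order tensors without symmetry, the results are as follows.

- **Noise (Theorem 1).** Suppose that a balanced $(R_1\times R_2\times R_3)$ core exists, which is an explicit arithmetic condition on the ranks. Then the best rank-$(R_1,R_2,R_3)$ approximation of an $(I_1\times I_2\times I_3)$ noise tensor has asymptotically the same norm as the best *rank-1* approximation of an $(I_1R_1\times I_2R_2\times I_3R_3)$ noise tensor. We compute this value. Every balanced core attains it, and no other core does. For a cube with standard normal entries and ranks $(R,R,R)$, the squared norm is asymptotic to $cRI$ with $c\approx8.24$.
- **Signal (Theorem 2).** For a signal with a balanced core there is an explicit threshold. Below it, every estimate is asymptotically orthogonal to a uniformly random signal subspace. Above it, all principal angles of the best approximation in a given mode tend to one explicit value. No estimator can improve any of these angles, even if it knows the core.

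Error bounds up to constant factors are given in [14, 21]. Exact asymptotics for the truncated higher-order SVD, which needs a much stronger signal, are given in [11].

For the best approximation itself, the exact results known to us concern rank 1. Symmetric noise is treated in [2], and the symmetric rank-1 case of Theorem 2 is due to Jagannath, Lopatto and Miolane [9]. For nonsymmetric noise, [6] gives an upper bound, [3] a matching lower bound for equal dimensions, and [18] a formula that assumes convergence of the free energy. The nonsymmetric rank-1 signal formulas are derived in [15] under a convergence assumption.

For higher ranks the objective is a spin glass with matrix-valued overlaps. Its covariance is in general nonconvex and depends on a core that must itself be optimized. The formula for coupled spherical systems in [10] concerns diagonal cores only.

Section 2 sets up the model. Section 3 proves three estimates, and Sect. 4 combines them into the two theorems. Section 5 specializes the theorems to the symmetric tensors used in ICA, and Sect. 6 concludes.

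*Notation.* Matrices are bold and tensors calligraphic. $\mathbf S_{(k)}$ is the $k$-mode unfolding of $\mathcal S$, $\times_k$ is the $k$-mode product, and $\|\cdot\|$ is the Frobenius norm. $\mathrm{St}(R,I)$ is the set of $(I\times R)$ matrices with orthonormal columns. KL is relative entropy and MI is mutual information. Limits of random quantities are in probability. We repeatedly use the entropy inequality

$$\mathbb E_P F\le \mathrm{KL}(P\,\|\,P')+\log \mathbb E_{P'}e^F. \tag{1}$$

## 2 Basic Definitions

We consider real $(I_1\times\dots\times I_d)$ tensors. The order $d\ge3$ and the ranks $R_k$ are fixed, and $I_k/I\to\alpha_k\in(0,\infty)$ as $I\to\infty$. The noise $\mathcal N$ has independent $N(0,1/I)$ entries.

To cover symmetric tensors as well, we partition the modes into *groups*. Modes in one group share their dimension, rank and factor matrix. Groups are indexed by $n$ and modes by $k,l$, and group $n$ has $d_n$ modes. A quantity attached to a group may carry the index of any of its modes. Without symmetry, every group is a single mode.

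A *core* is a tensor $\mathcal S\in\mathbb R^{R_1\times\dots\times R_d}$ of unit norm that is invariant under permutations of modes within groups. Put

$$\mathbf C_k=\mathbf S_{(k)}\mathbf S_{(k)}^T,\qquad \phi_k(\mathcal S)=R_k^{-1/2}\operatorname{tr}\mathbf C_k^{1/2}\le1 .$$

The core is *regular* if all $\mathbf C_k$ are invertible. It is *balanced* if all $\mathbf C_k=\mathbf I/R_k$, or equivalently if all $\phi_k=1$. We assume that a regular core exists, since otherwise no tensor has exactly the prescribed ranks. Regular cores are then dense.

For $\mathbf X=(\mathbf X_n)$ write $\mathcal T(\mathbf X)=\mathcal S\times_1\mathbf X_1\cdots\times_d\mathbf X_d$, and define

$$f_{\mathcal S}(\mathcal A)=\max_{\mathbf X_n\in \mathrm{St}(R_n,I_n)}\langle\mathcal A,\mathcal T(\mathbf X)\rangle,\qquad f(\mathcal A)=\max_{\mathcal S}f_{\mathcal S}(\mathcal A).$$

If the unit tensor $\hat{\mathcal T}$ attains the second maximum, then $\hat{\mathcal A}=f(\mathcal A)\hat{\mathcal T}$ is the best approximation with the prescribed ranks and symmetry. Without symmetry, $f^2$ is the maximum of the function $g$ in [7].

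The functions $f$ and $f_{\mathcal S}$ are convex and 1-Lipschitz. Hence $\hat{\mathcal T}=\nabla f(\mathcal A)$ is unique for almost every $\mathcal A$, and in the noise $\mathcal N$ both functions concentrate around their means at scale $I^{-1/2}$. We also have

$$|f_{\mathcal S}-f_{\mathcal S'}|\le\|\mathcal S-\mathcal S'\|\,f. \tag{2}$$

Our answers depend only on the numbers $\beta_k=\alpha_kR_k/d_k$. Let $\psi(x)=-x-\log(1-x)$, with $\psi(1)=\infty$. For $\mu>0$, let $\gamma_k$ be the positive root of $\gamma_k(\gamma_k+\mu)=\beta_k$, and set

$$q_k=\frac{\mu}{\mu+\gamma_k},\qquad \omega_k=\frac{\beta_k\psi(q_k)}{\mu^2},\qquad u_k=\frac{1-q_k}{2-q_k}.$$

Denote the sums over all modes by $\gamma$, $\omega$ and $u$. Finally, put

$$z=\mu+\gamma,\qquad \lambda=\mu\,(q_1\cdots q_d)^{-1/2}. \tag{3}$$

**Lemma 1.** *There is a unique $\mu_*>0$ with $\omega=1$. For $\mu\ge\mu_*$ the following hold.*

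*(i) We have $u<\omega\le1$. Both $z$ and $\lambda$ increase with $\mu$, and $dz/d\lambda=\mu/\lambda$. As $\mu\to\infty$, we have $\lambda\to\infty$ and $z/\lambda\to1$.*

*(ii) For all $x\in[0,1]^d$,*

$$\lambda^2x_1\cdots x_d-\sum_k\beta_k\psi(x_k)\le\mu^2(1-\omega). \tag{4}$$

*If $\mu>\mu_*$, equality holds only at $x=(q_1,\dots,q_d)$.*

*Proof.* The definitions give $\gamma_k^2=\beta_k(1-q_k)$ and $\beta_kq_k^2=\mu^2(1-q_k)$. So $q_k$ increases from 0 to 1, and

$$\omega_k=(1-q_k)\sum_{j\ge0}\frac{q_k^j}{j+2}=\frac12-\sum_{j\ge1}\frac{q_k^j}{(j+1)(j+2)}$$

decreases from $1/2$ to 0. Since $d\ge3$, this gives $\mu_*$. Next, $u_k=(1-q_k)\sum_{j\ge0}q_k^j/2^{j+1}<\omega_k$. Differentiation gives $d\gamma_k/d\mu=-u_k$ and $d\log q_k/d\log\mu=2u_k$. Hence $dz/d\mu=1-u=d\log\lambda/d\log\mu$, and (i) follows.

Since $\psi$ is a power series with nonnegative coefficients, $\log\psi(e^t)$ is convex in $t$. Its slope at $e^t=q_k$ is $1/\omega_k$. Therefore $\beta_k\psi(x_k)\ge\mu^2\omega_k(x_k/q_k)^{1/\omega_k}$. The weighted arithmetic-geometric mean inequality gives

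$$\prod_k\frac{x_k}{q_k}\le\sum_k\omega_k\Big(\frac{x_k}{q_k}\Big)^{1/\omega_k}+(1-\omega).$$

When $\omega<1$, equality forces every $x_k/q_k$ to be 1. This proves (ii). □

We write $z_*$ and $\lambda_*$ for the values (3) at $\mu_*$. For $\lambda\ge\lambda_*$ we regard $\mu$, $z$ and $q_k$ as functions of $\lambda$.

## 3 Three Estimates

### 3.1 The Hessian

Fix a regular core and matrices $\mathbf X_n\in\mathrm{St}(R_n,I_n)$ with orthonormal complements $\mathbf X_n^\perp$. Consider perturbations

$$\boldsymbol\Delta_n=\mathbf X_n^\perp\mathbf Y_n(d_n\mathbf C_n)^{-1/2},$$

and stack the entries of the $\mathbf Y_n$ in a vector $Y$. The scaling makes $Y\mapsto D\mathcal T(\mathbf X)[\boldsymbol\Delta]$ an isometry. Along the geodesics $\mathbf X_n(t)=\mathbf X_n+t\boldsymbol\Delta_n-\frac{t^2}2\mathbf X_n\boldsymbol\Delta_n^T\boldsymbol\Delta_n+O(t^3)$ we have

$$\langle\mathcal A,\mathcal T(\mathbf X(t))\rangle=\langle\mathcal A,\mathcal T(\mathbf X)\rangle+t\langle Z(\mathcal A),Y\rangle-\frac{t^2}2\langle Y,(\boldsymbol\Lambda-\mathbf W)Y\rangle+O(t^3). \tag{5}$$

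The gradient $Z$ and the symmetric matrices $\boldsymbol\Lambda$ and $\mathbf W$ are linear in $\mathcal A$. The matrix $\mathbf W$ collects the terms with a factor $\boldsymbol\Delta$ in two different modes.

To describe $\boldsymbol\Lambda$, let $\mathbb D$ be the algebra of tuples $\mathbf K=(\mathbf K_n)$ of $(R_n\times R_n)$ matrices, acting by $\mathbf Y_n\mapsto\mathbf Y_n\mathbf K_n^T$. Put

$$\tau(\mathbf K)=\sum_n\alpha_n\operatorname{tr}\mathbf K_n,\qquad \mathbf K_n^\flat=\frac{\alpha_n}{d_n}\mathbf C_n^{-1/2}\mathbf K_n\mathbf C_n^{-1/2}.$$

With $\mathcal B=\mathcal A\times_1\mathbf X_1^T\cdots\times_d\mathbf X_d^T$, we have $\boldsymbol\Lambda\in\mathbb D$ and, for symmetric $\mathbf K$,

$$\tau(\mathbf K\boldsymbol\Lambda)=\sum_k\langle\mathcal B,\mathcal S\times_k\mathbf K_k^\flat\rangle. \tag{6}$$

Now take $\mathcal A=\mathcal N$. For each pair $k<l$ and each choice of the other core indices, $\mathbf W$ contains a block $\boldsymbol\Gamma\otimes\tilde{\mathbf S}$ and its transpose. Here $\tilde{\mathbf S}$ is the corresponding slice of $\mathcal S\times_k(d_k\mathbf C_k)^{-1/2}\times_l(d_l\mathbf C_l)^{-1/2}$. The matrices $\boldsymbol\Gamma$ are independent, with independent $N(0,1/I)$ entries. Hence $\eta(\mathbf K)=\lim\mathbb E\,\mathbf W\mathbf K\mathbf W$ is a completely positive map on $\mathbb D$, and for symmetric arguments

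$$\tau(\mathbf H\,\eta(\mathbf K))=\sum_{k\ne l}\langle\mathcal S\times_k\mathbf H_k^\flat,\ \mathcal S\times_l\mathbf K_l^\flat\rangle. \tag{7}$$

In particular,

$$\mathbf K_n^\flat=v_n\mathbf I\ \text{ for all }n\quad\Longrightarrow\quad\eta(\mathbf K)_n=\Big(\sum_lv_l-v_n\Big)\mathbf I. \tag{8}$$

We use the standard limit theorem for Gaussian block matrices ([17], [13, Ch. 9]), in its Fock space form [20]. There is a bounded operator $\ell$ with $\ell^*\mathbf K\ell=\eta(\mathbf K)$. There is also a conditional expectation $\mathsf E$ onto $\mathbb D$ that vanishes on all words

$$\mathbf K_0\ell\cdots\ell\,\mathbf K_i\,\ell^*\cdots\ell^*\mathbf K_{i+j},\qquad i+j>0.$$

Put $w=\ell+\ell^*$ and write $\tau$ for $\tau\circ\mathsf E$. Then $I^{-1}\mathbb E\operatorname{tr}p(\mathbf W)\to\tau(p(w))$ for every polynomial $p$ with coefficients in $\mathbb D$. (For real entries, the additional Wick pairings are of order $1/I$.) In particular, $\tau$ is a trace on the algebra generated by $\mathbb D$ and $w$.

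**Lemma 2.** *Fix a symmetric $\mathbf L\in\mathbb D$ and a Lipschitz function $h$. Let $\delta(\mathbf X)$ be the maximum of*

$$\big|I^{-1}\operatorname{tr}\big(\mathbf K\,h(\mathbf L-\mathbf W(\mathcal N))\big)-\tau\big(\mathbf K\,h(\mathbf L-w)\big)\big|$$

*over symmetric $\mathbf K$ in the unit ball of $\mathbb D$. For every $\varepsilon>0$ there is a $c>0$ such that $\mathbb P(\delta(\mathbf X)>\varepsilon)\le e^{-cI^2}$ for large $I$. Moreover, $\mathbb E\sup_{\mathbf X}\delta(\mathbf X)^2\to0$.*

*Proof.* It suffices to treat finitely many positive semidefinite $\mathbf K$. The law of the normalized trace does not depend on $\mathbf X$. Its mean converges, because the moments converge to those of a compactly supported measure.

The map $\mathbf M\mapsto h(\mathbf M)$ is Lipschitz in the Frobenius norm. So the normalized trace is an $O(1/I)$-Lipschitz function of the standard Gaussian tensor $\sqrt I\mathcal N$, and is sub-Gaussian at scale $1/I$.

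It is also Lipschitz in $\mathbf X$, with a constant bounded by $\|\mathcal N\|$ times a polynomial in $I$. A net of sufficiently small inverse polynomial mesh has $e^{O(I\log I)}$ points. The sub-Gaussian maximal inequality now gives the last claim. □

The next lemma is the key to the upper bound. It provides an explicit resolvent for *every* regular core, however unbalanced. The factorization in its proof is of the kind used by Lehner [12].

**Lemma 3.** *Let $\mu\ge\mu_*$, and put*

$$\mathbf G_n=\big((1-q_n)d_n\mathbf C_n/\alpha_n\big)^{1/2},\qquad \mathbf L=\mathbf G^{-1}+\eta(\mathbf G).$$

*Then $\mathbf L-w$ is positive and invertible, and*

$$\mathsf E(\mathbf L-w)^{-1}=\mathbf G,\qquad \tau\log(\mathbf L-w)=\tfrac12\tau(\mathbf G\eta(\mathbf G))-\tau\log\mathbf G .$$

*Proof.* Take $\mathbf K_n=u_nd_n\mathbf C_n/\alpha_n$, so that $\mathbf K_n^\flat=u_n\mathbf I$. By (8),

$$(\mathbf G\eta(\mathbf K)\mathbf G)_n=(1-q_n)(u-u_n)\,d_n\mathbf C_n/\alpha_n .$$

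We have $u<1$ and $(1-q_n)(1-u_n)=u_n$. Hence $(\ell\mathbf G)^*\mathbf K(\ell\mathbf G)\preceq\theta\mathbf K$ for some $\theta<1$. So $\ell\mathbf G$, and therefore $\mathbf G\ell$, has spectral radius less than 1.

For $0\le t\le1$ consider

$$b_t=\mathbf G^{-1}+t^2\eta(\mathbf G)-tw=(1-t\mathbf G\ell)^*\mathbf G^{-1}(1-t\mathbf G\ell).$$

This operator is positive, with inverse $\sum_{i,j\ge0}(t\mathbf G\ell)^i\mathbf G(t\ell^*\mathbf G)^j$. Thus $\mathsf Eb_t^{-1}=\mathbf G$. The identity $\tau(b_t^{-1}b_t)=\tau(\mathbf I)$ then gives $\tau(b_t^{-1}w)=t\,\tau(\mathbf G\eta(\mathbf G))$. Consequently $\frac d{dt}\tau\log b_t=t\,\tau(\mathbf G\eta(\mathbf G))$. Integration from 0 to 1 completes the proof. □

For later use, note that $\mathbf G_k^\flat=\gamma_k(R_k\mathbf C_k)^{-1/2}$.

### 3.2 An Upper Bound in Pure Noise

We count local maxima, as is done for rank 1 in [2, 6].

**Proposition 1.** *For a regular core and $\mu\ge\mu_*$,*

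$$\limsup\frac1I\log\mathbb E\,e^{I\mu f_{\mathcal S}(\mathcal N)}\le\frac{\mu^2}2(1+\omega)+\mu\sum_k\gamma_k\phi_k(\mathcal S). \tag{9}$$

*The same bound holds for $f$, with every $\phi_k$ replaced by 1.*

*Proof.* The tensors $\mathcal T(\mathbf X)$ form an orbit $\mathcal V$ of a product of orthogonal groups, so $\mathcal V$ is a compact homogeneous manifold. Its tangent space is the orthogonal sum of the directions $Y$ and a space of bounded dimension that comes from rotations of the core.

A tensor $\nu$ is normal to $\mathcal V$ at any maximizer of $\langle\nu,\cdot\rangle$, and the negative Hessian $\mathbf M$ there is positive semidefinite. The map $(\mathcal T,\nu)\mapsto\nu$ on the normal bundle has Jacobian $|\det\mathbf M|$. The area formula gives

$$\mathbb E\,e^{I\mu f_{\mathcal S}(\mathcal N)}\le\operatorname{vol}(\mathcal V)\Big(\frac I{2\pi}\Big)^{\dim\mathcal V/2}\,\mathbb E\big[e^{I\mu\langle\mathcal B,\mathcal S\rangle}\det\mathbf M\;1_{\mathbf M\succeq0}\big]. \tag{10}$$

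On the right, $\mathbf X$ is fixed and $\nu$ is the normal component of $\mathcal N$. The tensor $\mathcal B$ formed from $\nu$ is a centred Gaussian of bounded dimension, with covariance at most $1/I$. Moreover $\mathbf W(\nu)=\mathbf W(\mathcal N)$, because each component of a tangent vector involves $\mathbf X^\perp$ in at most one mode.

*The volume.* The manifold $\mathcal V$ fibres over the product of the Grassmann manifolds, with a fixed fibre. Our scaling of $\boldsymbol\Delta_n$ contributes the factor $\det(d_n\mathbf C_n)^{(I_n-R_n)/2}$. The $n$th Grassmann manifold has log-volume $\frac12I_nR_n\log(2\pi e/I_n)+o(I)$. So $I^{-1}$ times the logarithm of the prefactor in (10) tends to

$$\frac12\sum_n\alpha_n\log\det\frac{e\,d_n\mathbf C_n}{\alpha_n}=\tau\log\mathbf G+\frac12\sum_k\beta_k\big(1-\log(1-q_k)\big). \tag{11}$$

*The determinant.* Suppose that $\mathbf M\succeq0$. By Fischer's inequality, $\det\mathbf M$ is at most $\det(\boldsymbol\Lambda-\mathbf W)$ times a fixed polynomial in $\|\mathcal B\|$.

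Let $h(x)=1/x$ on the convex hull of the spectrum of $\mathbf L-w$, and extend $h$ continuously by constants. For the positive definite matrix $\mathbf P=h(\mathbf L-\mathbf W)$, concavity of $\log\det$ gives

$$\log\det(\boldsymbol\Lambda-\mathbf W)\le\operatorname{tr}\big(\mathbf P(\mathbf L-\mathbf W)-\mathbf I-\log\mathbf P\big)+\operatorname{tr}\mathbf P(\boldsymbol\Lambda-\mathbf L).$$

Apply Lemmas 2 and 3, and note that $\tau(\mathbf I)=\sum_k\beta_k$. Outside an event of probability $e^{-cI^2}$ we obtain

$$\frac1I\log\det(\boldsymbol\Lambda-\mathbf W)\le\tau(\mathbf G\boldsymbol\Lambda)-\sum_k\beta_k-\tau\log\mathbf G-\tfrac12\tau(\mathbf G\eta(\mathbf G))+\varepsilon(1+\|\mathcal B\|). \tag{12}$$

The exceptional event is negligible by the Cauchy–Schwarz inequality. Indeed, $|\det\mathbf M|\le(C\|\nu\|)^{\dim\mathcal V}$, so the integrand in (10) has second moment $e^{O(I\log I)}$.

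*The Gaussian integral.* By (6), $\mu\langle\mathcal B,\mathcal S\rangle+\tau(\mathbf G\boldsymbol\Lambda)=\langle\mathcal B,\mathcal H\rangle$, where $\mathcal H=\mu\mathcal S+\sum_k\mathcal S\times_k\mathbf G_k^\flat$. Integration over $\mathcal B$ contributes at most $\frac12(\|\mathcal H\|+\varepsilon)^2$ to the exponent. By (7),

$$\|\mathcal H\|^2=\mu^2+2\mu\sum_k\gamma_k\phi_k+\tau(\mathbf G\eta(\mathbf G))+\sum_k\beta_k(1-q_k).$$

Add the three contributions and let $\varepsilon\to0$. The terms $\tau\log\mathbf G$ and $\tau(\mathbf G\eta(\mathbf G))$ cancel. What remains is $\frac12\mu^2+\mu\sum_k\gamma_k\phi_k+\frac12\sum_k\beta_k\psi(q_k)$, which is (9).

Finally, take a finite $\varepsilon$-net of regular cores. By (2), $f\le(1-\varepsilon)^{-1}\max f_{\mathcal S}$, the maximum being over the net. Apply (9) at $\mu/(1-\varepsilon)$ and let $\varepsilon\to0$. □

### 3.3 A Lower Bound in the Presence of a Signal

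Here we add a little noise and respond to it with one approximate Newton step. The response of a ground state to added noise is exploited in a related way in [16].

**Proposition 2.** *Let $\mathcal S$ be balanced, $\mathbf U_n\in\mathrm{St}(R_n,I_n)$ and $\lambda\ge\lambda_*$. Then*

$$\liminf\mathbb Ef_{\mathcal S}(\lambda\mathcal T(\mathbf U)+\mathcal N)\ge z(\lambda).$$

*Proof.* Put $\mathcal A=\lambda\mathcal T(\mathbf U)+\mathcal N$ and $m(\lambda)=\mathbb Ef_{\mathcal S}(\mathcal A)$. This is a smooth function of $\lambda$. Let $\mathcal N'$ be an independent copy of $\mathcal N$. By homogeneity,

$$\mathbb Ef_{\mathcal S}(\mathcal A+t\mathcal N')=\sqrt{1+t^2}\;m\big(\lambda/\sqrt{1+t^2}\big)=m+\tfrac{t^2}2(m-\lambda m')+o(t^2).$$

Let $\mathbf X$ be a measurably chosen maximizer for $\mathcal A$, so that $Z(\mathcal A)=0$. Given $\mathcal A$, the vector $Z(\mathcal N')$ has independent $N(0,1/I)$ entries. The quantity

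$$f_{\mathcal S}(\mathcal A+t\mathcal N')-f_{\mathcal S}(\mathcal A)-t\langle\mathcal N',\mathcal T(\mathbf X)\rangle$$

is nonnegative. We bound it from below by (5) with $Y=\mathbf PZ(\mathcal N')$, where $\mathbf P$ is any bounded symmetric matrix depending on $\mathcal A$. Letting $t\to0$ at fixed $I$, Fatou's lemma gives

$$m-\lambda m'\ge I^{-1}\,\mathbb E\operatorname{tr}\big(2\mathbf P-\mathbf P(\boldsymbol\Lambda(\mathcal A)-\mathbf W(\mathcal A))\mathbf P\big). \tag{13}$$

For a balanced core we have $\mathbf G_n=\mathbf I/(\mu+\gamma_n)$ and $\mathbf G_n^\flat=\gamma_n\mathbf I$. Hence $\tau(\mathbf G)=\gamma$, and $\mathbf L=z\mathbf I$ by (8). Differentiating $\mathsf E(z-w)^{-1}=\mathbf G$ with respect to $z$ shows that the blocks of $\mathsf E(z-w)^{-2}$ are scalar. By (6), $\operatorname{tr}\boldsymbol\Lambda_n=R_nf_{\mathcal S}(\mathcal A)$. It follows that

$$\tau\big(\boldsymbol\Lambda(z-w)^{-2}\big)=\vartheta f_{\mathcal S}(\mathcal A),\qquad\vartheta=\tau\big((z-w)^{-2}\big)\ge0 .$$

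Take $\mathbf P=h(z-\mathbf W(\mathcal N))$, with $h$ as before. The signal part of $\mathbf W(\mathcal A)$ has bounded Frobenius norm and contributes $O(I^{-1/2})$ to (13). By (6), the blocks of $\boldsymbol\Lambda$ are $O(f(\mathcal A))$, which is bounded in $L^2$ by Proposition 1. The uniform part of Lemma 2 therefore turns (13) into

$$m-\lambda m'\ge\gamma-\vartheta(m-z)-\varepsilon_I(\lambda).$$

Here $\varepsilon_I\ge0$ tends to zero pointwise and is uniformly bounded on compact subintervals of $[\lambda_*,\infty)$.

By Lemma 1, $z-\lambda z'=\gamma$. So $y=m-z$ satisfies $\lambda y'\le(1+\vartheta)y+\varepsilon_I$. Fix $\lambda_*\le\lambda_0<\lambda_1$ and use the integrating factor

$$\exp\Big(-\int_{\lambda_0}^\lambda\frac{1+\vartheta(s)}s\,ds\Big)\le\frac{\lambda_0}\lambda .$$

Since $m(\lambda_1)\ge\mathbb E\langle\mathcal A,\mathcal T(\mathbf U)\rangle=\lambda_1$, we find

$$\liminf y(\lambda_0)\ge-\lambda_0\,|1-z(\lambda_1)/\lambda_1| .$$

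The right-hand side tends to 0 as $\lambda_1\to\infty$. □

### 3.4 An Information Bound

In the *Gaussian factor model*, the matrices $\mathbf X_n^0$ have independent $N(0,1/I_n)$ entries and $\mathcal A=\lambda\mathcal T(\mathbf X^0)+\mathcal N$. Here $\lambda\ge0$ is arbitrary. Put

$$\kappa_I=I^{-1}\,\mathrm{KL}(\text{law of }\mathcal A\,\|\,\text{law of }\mathcal N).$$

Limits of this kind are computed for general cores in [5]. We need a version that also constrains the posterior, and we prove it directly. The proof combines a small side observation, as in [8], with Subag's idea of sampling many replicas [19].

Let the side observation $\mathbf V$ be $\sqrt s\,\mathbf X^0$ plus independent standard Gaussian noise. Let $\bar{\mathbf X}$ and $\boldsymbol\Sigma$ be the mean and covariance of $\mathbf X^0$ given $(\mathcal A,\mathbf V)$. We have the standard identity $\frac d{ds}\mathbb E\operatorname{tr}\boldsymbol\Sigma=-\mathbb E\|\boldsymbol\Sigma\|^2$, and $\mathbb E\operatorname{tr}\boldsymbol\Sigma\le\sum_nR_n$. So we can fix $s=s_I\le\sqrt I$ such that

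$$\mathbb E\|\boldsymbol\Sigma\|^2\to0. \tag{14}$$

The side observation adds only $O(\sqrt I)$ to the mutual information. Hence

$$\kappa_I=\tfrac12\lambda^2-I^{-1}\mathrm{MI}(\mathbf X^0;\mathcal A,\mathbf V)+o(1). \tag{15}$$

Let $\mathbf X^1,\mathbf X^2,\dots$ be independent posterior samples. Together with $\mathbf X^0$ they are exchangeable. Put $\mathcal T^j=\mathcal T(\mathbf X^j)$ and $\mathbf Q_n=\bar{\mathbf X}_n^T\bar{\mathbf X}_n$. Expanding around $\bar{\mathbf X}$ and using (14), we obtain, for $i\ne j$,

$$(\mathbf X_n^i)^T\mathbf X_n^j-\mathbf Q_n\to0,\qquad\bar{\mathbf X}_n^T\mathbf X_n^j-\mathbf Q_n\to0. \tag{16}$$

Also $(\mathbf X_n^j)^T\mathbf X_n^j\to\mathbf I$. All these matrices have bounded moments of every order, so the limits may be substituted in expectations of polynomials. Define

$$\xi(\mathbf Q)=\langle\mathcal S,\mathcal S\times_1\mathbf Q_1\cdots\times_d\mathbf Q_d\rangle,\qquad\Phi(\mathbf Q)=\lambda^2\xi(\mathbf Q)-\sum_n\alpha_n\operatorname{tr}\psi(\mathbf Q_n).$$

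**Proposition 3.** *Along any subsequence on which $\mathbf Q$ converges in law to some $\mathbf Q^\infty$, we have $0\preceq\mathbf Q_n^\infty\preceq\mathbf I$ and $\limsup\kappa_I\le\frac12\mathbb E\Phi(\mathbf Q^\infty)$.*

*Proof.* The first claim holds because $\mathbf Q_n$ is bounded above by the posterior mean of $(\mathbf X_n^0)^T\mathbf X_n^0$. In the rest of the proof we write $\mathbf Q$ for $\mathbf Q^\infty$, and we put $\zeta=D\xi(\mathbf Q)[\mathbf I-\mathbf Q]$.

The posterior density is proportional to

$$\exp\Big(-\tfrac I2\|\mathcal A-\lambda\mathcal T(\mathbf X)\|^2-\tfrac12\|\mathbf V-\sqrt s\mathbf X\|^2-\sum_n\tfrac{I_n}2\|\mathbf X_n\|^2\Big).$$

For a tensor-valued polynomial $\mathcal F$ of $\mathbf X^1,\dots,\mathbf X^J$, Gaussian integration by parts gives

$$\mathbb E\langle\mathcal N,\mathcal F\rangle=\lambda\,\mathbb E\Big\langle\mathcal F,\sum_{j=1}^J(\mathcal T^j-\mathcal T^{J+1})\Big\rangle. \tag{17}$$

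*Step 1.* The derivative of the log-density at $\mathbf X^1$ in the direction $\mathbf X^2$ has mean zero. With $\mathcal F=D\mathcal T(\mathbf X^1)[\mathbf X^2]$, this reads

$$I\lambda\,\mathbb E\langle\mathcal N+\lambda\mathcal T^0-\lambda\mathcal T^1,\mathcal F\rangle=\sum_nI_n\,\mathbb E\langle\mathbf X_n^1,\mathbf X_n^2\rangle+O(I^{3/4}).$$

The error term comes from $\mathbf V$. By (17) and exchangeability, the left-hand side equals $I\lambda^2\mathbb E\langle\mathcal F,\mathcal T^2-\mathcal T^3\rangle$. Passing to the limit with (16), we get

$$\lambda^2\mathbb E\zeta=\sum_n\alpha_n\mathbb E\operatorname{tr}\mathbf Q_n. \tag{18}$$

*Step 2.* Fix $J\ge2$ and $0<\theta<1$. Compare the joint law of $(\mathbf X^0,\mathcal N,\mathbf V,\mathbf X^1,\dots,\mathbf X^J)$ with the reference law in which $\mathbf X^1,\dots,\mathbf X^J$ are drawn independently from the prior. The relative entropy is $J\cdot\mathrm{MI}(\mathbf X^0;\mathcal A,\mathbf V)$.

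Let $\mathbf H_n$ be the Gram matrix of $(\mathbf X_n^1\cdots\mathbf X_n^J)$, and put

$$r_n=\operatorname{tr}\mathbf H_n-JR_n-\log\det\mathbf H_n\ge0 .$$

Under the reference law, $\mathbf H_n$ has a Wishart density proportional to $(\det\mathbf H_n)^{-(JR_n+1)/2}e^{-I_nr_n/2}$. By Stirling's formula, the reference mean of $e^{\theta I_nr_n/2}$ is $e^{o(I)}$. Now take

$$\mathcal F=\sum_{j=1}^J\mathcal T^j-J\,\mathcal T\Big(\frac1J\sum_{j=1}^J\mathbf X^j\Big).$$

Given the samples, the reference mean of $\exp(I\lambda\langle\mathcal N,\mathcal F\rangle-\frac12I\lambda^2\|\mathcal F\|^2)$ is 1. So (1) yields

$$\frac JI\,\mathrm{MI}\ge\frac\theta2\sum_n\frac{I_n}I\,\mathbb Er_n+\lambda\,\mathbb E\langle\mathcal N,\mathcal F\rangle-\frac{\lambda^2}2\mathbb E\|\mathcal F\|^2-o(1). \tag{19}$$

*Step 3.* After substitution of (17), the right-hand side of (19) involves only Gram matrices. By (16), their limits are those of a configuration $\mathbf X^j=\bar{\mathbf X}+\mathbf D^j$ in which $\bar{\mathbf X},\mathbf D^1,\mathbf D^2,\dots$ have mutually orthogonal column spaces and $(\mathbf D_n^j)^T\mathbf D_n^j=\mathbf I-\mathbf Q_n$. In this configuration,

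$$r_n=-(J-1)\log\det(\mathbf I-\mathbf Q_n)-\log\det\big(\mathbf I+(J-1)\mathbf Q_n\big).$$

Expand $\mathcal T^j$ according to the number of factors $\mathbf D^j$. The parts of degree 0, degree 1 and degree at least 2 are orthogonal. Their squared norms are $\xi$, $\zeta$ and $v=1-\xi-\zeta$.

In $\mathcal F$, the parts of degree 0 and 1 cancel. What remains is the sum of the $J$ mutually orthogonal parts of squared norm $v$, plus a tensor of norm $O(1)$, since the average of the $\mathbf D^j$ has norm $O(J^{-1/2})$. Moreover, $\mathcal F$ is orthogonal to $\mathcal T^{J+1}$ and to all parts of degree 0 or 1. Hence both $\|\mathcal F\|^2$ and the inner product on the right of (17) equal $Jv+O(\sqrt J)$.

Pass to the limit in (19), using Fatou's lemma for the $r_n$. Then divide by $J$ and let $J\to\infty$ and $\theta\to1$. This gives

$$\liminf\frac{\mathrm{MI}}I\ge\frac12\mathbb E\Big[\lambda^2(1-\xi-\zeta)-\sum_n\alpha_n\log\det(\mathbf I-\mathbf Q_n)\Big].$$

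Together with (15) and (18), this is the claim. □

Now suppose that $\mathcal S$ is balanced, and express it in eigenbases of the $\mathbf Q_n$. Its squared entries form a probability distribution on $d$-tuples of eigenvalues, with uniform marginals. The value $\Phi(\mathbf Q)$ is the average of $\lambda^2x_1\cdots x_d-\sum_k\beta_k\psi(x_k)$ under this distribution. Lemma 1(ii) therefore gives

$$\begin{aligned}\Phi&\le\mu^2(1-\omega)&&\text{for }\lambda\ge\lambda_*,&&\text{with equality only at }\mathbf Q_n=q_n\mathbf I\text{ if }\lambda>\lambda_*,\\ \Phi&\le0&&\text{for }\lambda<\lambda_*,&&\text{with equality only at }\mathbf Q=0.\end{aligned}\tag{20}$$

For the second line, multiply (4) at $\mu_*$ by $\lambda^2/\lambda_*^2$. In particular, $\kappa_I\to0$ for all $\lambda\le\lambda_*$.

## 4 The Noise Floor and the Signal Subspace

We first relate Gaussian factors to orthonormal ones. The polar factors $\mathbf U_n$ of the $\mathbf X_n^0$ are independent and uniform on the Stiefel manifolds, and

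$$\mathbb E\|\mathcal T(\mathbf X^0)-\mathcal T(\mathbf U)\|^2=O(1/I).$$

So replacing the signal $\mathcal T(\mathbf X^0)$ by $\mathcal T(\mathbf U)$ changes $f(\mathcal A)$ and $f_{\mathcal S}(\mathcal A)$ by $o(1)$ in $L^2$. Furthermore, the two joint laws of $(\mathbf X^0,\mathcal A)$ have bounded relative entropy in both directions. By (1), events of vanishing probability under one law have vanishing probability under the other.

**Theorem 1.** *In the model of Sect. 2, with $\gamma_k$ evaluated at $\mu_*$, the following hold.*

*(i) For every $\varepsilon>0$, with probability tending to 1, all cores satisfy*

$$f_{\mathcal S}(\mathcal N)\le z_*-\sum_k\gamma_k\big(1-\phi_k(\mathcal S)\big)+\varepsilon .$$

*(ii) For every balanced core, $f_{\mathcal S}(\mathcal N)\to z_*$.*

*(iii) If a balanced core exists, the best approximation of $\mathcal N$ satisfies $\|\hat{\mathcal N}\|\to z_*$, and each of its $R_k$ leading $k$-mode singular values tends to $z_*/\sqrt{R_k}$. If none exists, there is a $c>0$ such that $\|\hat{\mathcal N}\|\le z_*-c$ with probability tending to 1.*

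*Proof.* For a regular core, (9) at $\mu_*$ and Markov's inequality give the bound in (i). It becomes uniform by (2), a finite net of regular cores, and the continuity of the $\phi_k$.

For (ii) we plant a signal at negligible cost in entropy, in the spirit of [1]. Inequality (1) and Gaussian concentration give, for every 1-Lipschitz function $F$,

$$|\mathbb EF(\mathcal A)-\mathbb EF(\mathcal N)|\le\sqrt{2\kappa_I} \tag{21}$$

in the Gaussian factor model. Take $\lambda=\lambda_*$ and $F=f_{\mathcal S}$. Then $\kappa_I\to0$, while $\liminf\mathbb Ef_{\mathcal S}(\mathcal A)\ge z_*$ by Proposition 2. Hence $\liminf\mathbb Ef_{\mathcal S}(\mathcal N)\ge z_*$. Concentration and (i) give (ii).

If a balanced core exists, (i) and (ii) give $f(\mathcal N)\to z_*$ and force $\phi_k\to1$ for the optimal core. This means that $\mathbf C_k\to\mathbf I/R_k$. Otherwise, $\sum_k\gamma_k(1-\phi_k)$ has a positive minimum on the compact set of cores. □

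Since $z_*$ depends on the dimensions and ranks only through the products $\alpha_kR_k$, this proves the comparison with rank 1 announced in Sect. 1.

For equal ranks, the diagonal core with equal entries is balanced, whatever the order and the symmetry. For third-order tensors without symmetry, Bryan, Reichstein and Van Raamsdonk [4] prove that a complex balanced core exists if and only if

$$R_1R_2R_3-\sum_kR_k^2+\sum_{k<l}\gcd(R_k,R_l)^2-\gcd(R_1,R_2,R_3)^2\ge0. \tag{22}$$

They also show that this is equivalent to the existence of a nonconstant homogeneous polynomial that is invariant under $\prod_k\mathrm{SL}(R_k)$.

The criterion is the same over $\mathbb R$. Indeed, such an invariant is nonzero at some real tensor. A point of minimal norm in the closure of the real orbit of that tensor is then nonzero, and its first-order conditions say that every $\mathbf C_k$ is scalar. For instance, $(2,3,4)$ and $(3,4,5)$ satisfy (22), whereas $(2,3,5)$ does not.

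For $0\le\lambda<\lambda_*$ we now set $z(\lambda)=z_*$ and $q_k(\lambda)=0$.

**Theorem 2.** *Let $\mathcal A=\lambda\,\mathcal S\times_1\mathbf U_1\cdots\times_d\mathbf U_d+\mathcal N$, where $\mathcal S$ is a fixed balanced core, $\mathbf U_n\in\mathrm{St}(R_n,I_n)$, and $\lambda\ge0$ is fixed with $\lambda\ne\lambda_*$.*

*(i) The best approximation satisfies $\|\hat{\mathcal A}\|\to z(\lambda)$. The orthogonal projector $\hat{\mathbf P}_k$ on its $k$-mode vector space satisfies*

$$\mathbf U_k^T\hat{\mathbf P}_k\mathbf U_k\to q_k(\lambda)\,\mathbf I .$$

*Thus the squared cosine of every principal angle tends to $q_k(\lambda)$.*

*(ii) Let the $\mathbf U_n$ be independent and uniform. Let $\mathbf P_k$ be any orthogonal projector of rank at most $R_k$ that is computed from $\mathcal A$, $\mathcal S$ and $\lambda$. For every $\varepsilon>0$, with probability tending to 1,*

$$\mathbf U_k^T\mathbf P_k\mathbf U_k\preceq(q_k(\lambda)+\varepsilon)\,\mathbf I .$$

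*Proof.* By orthogonal invariance we may take the $\mathbf U_n$ uniform in (i) too. By the remarks above, we may then work in the Gaussian factor model.

*The norm and the posterior.* For $\lambda<\lambda_*$, (21) and Theorem 1 give $f(\mathcal A)\to z_*$. Since $\kappa_I\ge0$, Proposition 3 and (20) force $\mathbf Q\to0$.

For $\lambda>\lambda_*$, combine Proposition 2, inequality (1) with $F=I\mu f$, and Proposition 1:

$$\mu z-o(1)\le\mu\,\mathbb Ef(\mathcal A)\le\kappa_I+\tfrac12\mu^2(1+\omega)+\mu\gamma+o(1).$$

By Proposition 3 and (20), $\kappa_I\le\frac12\mu^2(1-\omega)+o(1)$. So the right-hand side is at most $\mu z+o(1)$, and all the inequalities are asymptotically tight. Hence $f(\mathcal A)\to z$ and $\kappa_I\to\frac12\mu^2(1-\omega)$. The equality case of (20) now gives $\mathbf Q_n\to q_n\mathbf I$.

*Arbitrary estimators.* Since $\mathbf P_k$ is a function of the observations,

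$$\mathbb E\|\mathbf P_k(\mathbf X_k^0-\bar{\mathbf X}_k)\|^2\le R_k^2\,\mathbb E\|\boldsymbol\Sigma\|\to0 .$$

Therefore

$$\mathbf U_k^T\mathbf P_k\mathbf U_k-\bar{\mathbf X}_k^T\mathbf P_k\bar{\mathbf X}_k\to0,\qquad\bar{\mathbf X}_k^T\mathbf P_k\bar{\mathbf X}_k\preceq\mathbf Q_k. \tag{23}$$

This proves (ii), and also (i) for $\lambda<\lambda_*$.

*The angles above the threshold.* The number $\langle\hat{\mathcal T},\mathcal T^0\rangle$ is a subgradient of the convex function $\lambda\mapsto f(\lambda\mathcal T^0+\mathcal N)$. These functions converge pointwise to $z$. Hence

$$\langle\hat{\mathcal T},\mathcal T^0\rangle\to z'(\lambda)=(q_1\cdots q_d)^{1/2}.$$

By (16), the posterior mean of $\mathcal T^0$ differs from $\mathcal T(\bar{\mathbf X})$ by $o(1)$ in $L^2$. Put $\tilde{\mathbf X}_n=\bar{\mathbf X}_n/\sqrt{q_n}$, so that $\tilde{\mathbf X}_n^T\tilde{\mathbf X}_n\to\mathbf I$. Conditioning on the observations gives $\mathbb E\langle\hat{\mathcal T},\mathcal T(\tilde{\mathbf X})\rangle\to1$. It follows that $\mathbb E\|\hat{\mathcal T}-\mathcal T(\tilde{\mathbf X})\|^2\to0$.

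Multiplication by $\mathbf I-\hat{\mathbf P}_k$ in mode $k$ annihilates $\hat{\mathcal T}$. Since $\mathcal S$ is regular, we conclude that $(\mathbf I-\hat{\mathbf P}_k)\bar{\mathbf X}_k\to0$. Substitution in (23) completes the proof. □

In contrast with PCA, the transition is discontinuous: at $\lambda_*$ the squared cosines jump from 0 to a positive value.

Theorem 1 also gives a sufficient condition for a signal $\lambda\mathcal T(\mathbf U)$ with an arbitrary core. Since $f(\mathcal A)\ge\lambda-o(1)$ and $\langle\hat{\mathcal T},\mathcal N\rangle\le z_*+o(1)$, we have $\langle\hat{\mathcal T},\mathcal T(\mathbf U)\rangle\ge1-z_*/\lambda-o(1)$.

## 5 Variants for Dimensionality Reduction in ICA

We keep the numbering of [7]. Only the symmetrized part of $\mathcal N$ affects a symmetric approximation, so the theorems describe isotropic Gaussian noise in the relevant space of symmetric tensors. For equal ranks $R$, all $\beta_k$ are proportional to $R$. Hence $z_*$ and $\lambda_*$ are proportional to $\sqrt R$, and the angles at the threshold do not depend on $R$.

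*Variant 1.* A stack of $J$ symmetric $(I\times I)$ matrices, with $J/I\to\alpha\in(0,\infty)$, is reduced to rank $(R,R,R)$. The groups are $\{1,2\}$ and $\{3\}$, and $\beta=(R/2,R/2,\alpha R)$.

*Variant 3.* A supersymmetric fourth-order tensor is reduced to rank $(R,R,R,R)$. There is one group, and $\beta_k=R/4$. The cumulant of $R$ independent sources with equal nonzero absolute kurtosis and orthonormal mixing vectors has a balanced core.

**Table 1.** Rounded constants for equal ranks $R$. The last column is the squared cosine in the first mode just above the threshold.

| Tensor | $z_*/\sqrt R$ | $\lambda_*/\sqrt R$ | $q_1$ |
|---|---|---|---|
| $I\times I\times I$, no symmetry | 2.87 | 2.09 | 0.645 |
| Variant 1, $J=I$ | 2.31 | 1.67 | 0.681 |
| Variant 3 | 1.79 | 1.41 | 0.805 |

Variants 2 and 4 of [7], which involve an unreduced mode and tensors of two different orders, fall outside our model.

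## 6 Conclusion

For fixed ranks that admit a balanced core, we have found the exact energy that the best low multilinear rank approximation extracts from a large Gaussian tensor. For signals with a balanced core, we have found the threshold and the principal angles, and shown that the best approximation is an asymptotically optimal subspace estimator.

These results concern the global optimum and do not say how to compute it. The errors of sample cumulants are not exactly isotropic Gaussian, and we do not prove that the limits carry over to them. The exact noise floor for ranks without a balanced core, and the exact thresholds for unbalanced signals, are left open.
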